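# Analytic Kernels and Exact Fast Algorithms: A Dichotomy Beyond Semiseparability

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which kernels admit exact algorithms of cost $O(n^{2-\varepsilon})$ for $n$ scattered knots. The setting is exact real arithmetic, fixed dimension, and positive semidefinite kernels that are analytic off the diagonal and along it. If the kernel is a quotient of two semiseparable functions, then for almost all knots, products and regularized solves with the kernel matrix cost $O(n^{2-\varepsilon})$ operations after preprocessing. For every other kernel and almost all knots, both require $\Omega(n^2/\log n)$ operations, whatever the preprocessing. In a second model, which also charges for work on the knots, linear cost is possible only for semiseparable kernels. In that model the determinant costs $\Omega(n^\omega)$ unless the kernel is algebraic over the separable functions, where $\omega$ is the exponent of matrix multiplication. We apply the results to radial kernels in two or more dimensions and to spline and Matérn kernels of real order.

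## 1 Introduction

Smoothing spline regression and Gaussian process regression both lead to computations with the matrices

$$\Sigma=[\mathcal K(x_i,x_j)]_{i,j=1}^n,\qquad M=\Sigma+n\lambda I,$$

where $\mathcal K$ is a positive semidefinite kernel, $x_1,\dots,x_n$ are the knots, and $\lambda>0$. Given data $y\in\mathbf R^n$, the basic tasks are to compute

$$\Sigma y,\qquad M^{-1}y,\qquad y^TM^{-1}y. \tag{1}$$

The marginal likelihood also involves $\det M$.

Andersen and Chen [2] proved that the spline kernel of integer order is semiseparable, and they gave $O(n)$ algorithms for these quantities. They noted that their algorithms apply to other kernels too. It is natural to ask how far exact fast algorithms can reach. Every kernel matrix in fixed dimension is described by $O(n)$ numbers, so the size of the input does not rule out such an algorithm for a spline of order $3/2$ or for the Gaussian kernel.

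We answer this question for analytic kernels at generic knots. The answer depends on one invariant, the algebraic degree of the kernel over the separable functions. Our main result, theorem 1, is a dichotomy. Kernels of degree one are the quotients of semiseparable functions, and for them each task in (1) costs $O(n^{2-\varepsilon})$ operations once the knots have been preprocessed. For all other kernels, dense linear algebra is optimal up to a factor $O(\log n)$, and up to a constant factor when the degree is infinite. These lower bounds use no complexity hypothesis. They allow unlimited preprocessing and arbitrary analytic operations with two arguments.

Theorem 2 treats algorithms that must also pay for their work on the knots, using arithmetic, square roots, kernel evaluations and finitely many functions of a single knot. It contains a converse to [2] and a lower bound for the determinant.

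All results concern exact computation. They do not limit approximate methods at practical accuracies. Nor do they apply to special designs such as uniform grids, where the FFT is available for stationary kernels.

Section 2 describes the setting and earlier work. We state the main results in section 3, construct the algorithms in section 4, and prove the lower bounds in section 5. In section 6 we compute the degree of several standard kernels, and section 7 concludes the paper.

## 2 Background and related work

### 2.1 Notation and assumptions

Let $\Omega\subseteq\mathbf R^d$ be open and convex. Let $D$ be a nonempty, bounded, open and convex set whose closure lies in $\Omega$. Define

$$\Delta=\{(s,t)\in\Omega^2: s>t\}\ \text{ if } d=1,\qquad \Delta=\{(s,t)\in\Omega^2: s\ne t\}\ \text{ if } d\ge2.$$

A kernel $\mathcal K$ on $\Omega^2$ is *admissible* if it is symmetric, continuous and positive semidefinite, it is real analytic on $\Delta$, and $t\mapsto\mathcal K(t,t)$ is real analytic. No smoothness across the diagonal is required. The knots range over

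$$X_n=\{x\in D^n:(x_i,x_j)\in\Delta\text{ for all } i>j\}.$$

We write $N=n(n-1)/2$. A *box* is a product of open balls, and "almost every" refers to Lebesgue measure. Implied constants do not depend on $n$, $x$, $y$ or $\lambda$.

### 2.2 Models of computation

**Online cost.** Fix $x$ and $\lambda$. An online algorithm starts from $y_1,\dots,y_n$. Each step applies a real analytic function to at most two earlier values, and the outputs are among the values. The program and all its functions may depend on $x$ and $\lambda$ in any way. The *online cost* of a task is the least number of steps in such an algorithm. Storing $\Sigma$ and $M^{-1}$ shows that it is always $O(n^2)$.

**Total cost.** Here both $x$ and $y$ are inputs. Fix a finite list of analytic functions on $D$, independent of $n$, that includes the coordinates and $\mathcal K(t,t)$. A step is one of the following:

- an arithmetic operation or a square root, applied to earlier values or real constants;
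- an evaluation of $\mathcal K(x_i,x_j)$;
- an evaluation of a listed function at a knot.

The *total cost* is the least number of steps. Our lower bounds hold for every list, and our upper bounds hold for a suitable list. The algorithms of [2] are of this type.

For the lower bounds, we only assume that the algorithm is correct on some nonempty open set of inputs. This covers branching on signs, since a finite computation tree follows a single path on some open set. After shrinking that set, every radicand is either positive or identically zero, and we replace roots of the second kind by the constant $0$. All values are then analytic functions of the inputs.

### 2.3 Related work

Exact linear-time methods are known for kernels with state-space structure [8, 11, 14, 19]. Exact fast products are also known for Cauchy matrices [12], for other matrices of low displacement rank [20], and for products of half-integer Matérn kernels [16]. These results give sufficient conditions. The fast multipole method [13] covers many more kernels, but it is approximate.

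The quadratic lower bounds in [1, 3] apply to approximate computation. They assume the strong exponential time hypothesis and let the dimension grow with $n$. The bounds in [10] count queries to a kernel matrix whose underlying points are hidden. We do not know of an earlier characterization of the kernels with exact subquadratic algorithms in fixed dimension.

Our tools are largely classical. Counting linearly independent products of matrix entries is the method of Shoup and Smolensky [22]; see [17] for its use on matrices of algebraic numbers. Shamos and Yuval [21] showed that the mean distance between $n$ points requires quadratically many square roots, and theorem 2(iii) extends that kind of argument. We also use Strassen's degree bound [23] and the Baur–Strassen theorem [4]. The algorithms build on multipoint evaluation by rectangular matrix multiplication, as in Nüsken and Ziegler [18], and on the block Krylov factorization of Eberly et al. [9]. Our main contribution is to show that these algorithms cover exactly the kernels for which the Shoup–Smolensky argument fails.

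## 3 The degree of a kernel

We call a function on a product of two open sets *separable* if it is a finite sum $\sum_k u_k(s)v_k(t)$ with real analytic factors.

**Definition 1.** The kernel $\mathcal K$ is *semiseparable* if it agrees on $\Delta\cap D^2$ with a separable function on $D^2$. It is *semirational* if there are separable functions $P$ and $Q\not\equiv0$ on $D^2$ such that $Q\mathcal K=P$ on $\Delta\cap D^2$.

For $d=1$, the first notion is that of [2], with analytic generators.

**Definition 2.** The *degree* $\delta(\mathcal K)$ is the least $k\ge1$ for which an identity

$$c_0+c_1\mathcal K+\dots+c_k\mathcal K^k=0 \tag{2}$$

holds on some box $S\times T\subseteq\Delta$, with separable coefficients that are not all zero. If there is no such identity, then $\delta(\mathcal K)=\infty$.

Lemma 1 below shows that the kernels of degree one are the semirational kernels.

**Theorem 1.** *Let $\mathcal K$ be admissible. For every $n\ge2$, almost every $x\in X_n$, every $\lambda>0$, and each task in (1), the following hold.*

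1. *If $\mathcal K$ is semirational, the online cost is $O(n^{2-\varepsilon})$, where $\varepsilon>0$ depends only on $\mathcal K$ and $D$.*
2. *If $\mathcal K$ is not semirational, the online cost is at least $N/(8\log_2(2N))$.*
3. *If $\delta(\mathcal K)=\infty$, the online cost is at least $N/8$.*

**Theorem 2.** *Let $\mathcal K$ be admissible and $\lambda>0$.*

1. *If $\mathcal K$ is semiseparable, the tasks in (1) and $\det M$ have total cost $O(n)$.*
2. *If $\mathcal K$ is semirational but not semiseparable, each task in (1) has total cost $\Omega(n\log n)$. The product $\Sigma y$ can be computed at total cost $O(n^{2-\varepsilon})$ for almost every $x$.*
3. *If $\mathcal K$ is not semirational, each task in (1) requires at least $N$ steps that are kernel evaluations or square roots.*
4. *If $\delta(\mathcal K)=\infty$, the total cost of $\det M$ is at least $\lfloor n/3\rfloor^\omega/18$.*

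We refer to the parts as (i), (ii), and so on. Theorem 2(i) is due to [2]: the separable formula extends to the diagonal by continuity, so algorithms 1, 3, 9 and 10 of that paper apply. The exponent in theorem 2(iv) is sharp, since block elimination costs $O(n^{\omega+\eta})$ for every $\eta>0$ [5].

The proofs rest on two lemmas, which use only the analyticity of $\mathcal K$ on $\Delta$. The first passes from a box to the whole domain.

**Lemma 1.** *(a) $\delta(\mathcal K)=1$ if and only if $\mathcal K$ is semirational.*

*(b) Suppose that for some $m$ and some box $S\times T\subseteq\Delta$, the determinant $\det[\mathcal K(s_i,t_j)]_{i,j=1}^m$ vanishes on $S^m\times T^m$. Then $\mathcal K$ is semiseparable.*

*Proof.* (a) A semirational kernel has degree one by definition. Conversely, suppose that $c_1\mathcal K=-c_0$ on $S\times T$ with $c_1\not\equiv0$. Write $c_0$ and $c_1$ as bilinear forms in vectors $u(s),v(t)\in\mathbf R^r$.

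Consider the $2^{m^2}$ multilinear monomials in the functions $z_{ij}=\mathcal K(s_i,t_j)$, $1\le i,j\le m$. After multiplication by $\prod_{i,j}c_1(s_i,t_j)$, each is a polynomial in the $2mr$ functions $u_k(s_i)$ and $v_k(t_j)$, of degree at most $m$ in each of them. The monomials therefore span a space of dimension at most $(m+1)^{2mr}$, which is less than $2^{m^2}$ for large $m$.

Hence some nonzero multilinear polynomial $F$ satisfies $F(z)=0$ on $S^m\times T^m$. This identity extends to

$$C=\{(s_1,\dots,s_m,t_1,\dots,t_m):(s_i,t_j)\in\Delta\text{ for all }i,j\},$$

because $C$ is connected. Indeed, $C$ is convex if $d=1$. Otherwise it is obtained from an open convex set by removing finitely many subspaces of codimension at least two.

Choose such an $F$ with the fewest variables. After renumbering, $F=F_1z_{11}+F_0$, where $F_1\neq0$ and neither $F_0$ nor $F_1$ involves $z_{11}$. By minimality, $F_1(z)$ does not vanish on any open subset of $C$. We can thus find a point of $C$ where $F_1(z)\ne0$, where $s_1,t_1\in D$, and where all other $s_i,t_j$ lie outside the closure of $D$. If $d=1$, we take these $s_i$ to the right of $D$ and these $t_j$ to the left.

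Freeze all points except $s=s_1$ and $t=t_1$. Every $z_{ij}$ other than $z_{11}$ becomes a constant, or an analytic function on $D$ of $s$ alone or of $t$ alone. Thus $Q=F_1(z)$ and $P=-F_0(z)$ are as required.

(b) Take $m$ minimal and repeat the argument with $F=\det$. Now $F_1$ is a minor of order $m-1$ that involves neither $s_1$ nor $t_1$, so $Q$ is a nonzero constant. □

The second lemma shows that the entries of $\Sigma$ are jointly as independent as a single entry is.

**Lemma 2.** *Let $B\subseteq X_n$ be a box, let $E$ be a set of pairs $(i,j)$ with $i>j$, and let $k\le\delta(\mathcal K)$ be a positive integer. Let $\mathcal R_E$ be the ring generated by the analytic functions on $B$ that depend on a single knot, or on two knots whose indices do not form a pair in $E$. Then the monomials*

$$\prod_{(i,j)\in E}\Sigma_{ij}^{a_{ij}},\qquad 0\le a_{ij}<k,$$

*are linearly independent over $\mathcal R_E$.*

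*Proof.* We use induction on $|E|$, the empty case being trivial. Pick $(i,j)\in E$ and write a linear relation as $\sum_{l<k}A_l\Sigma_{ij}^l=0$, where each $A_l$ is an $\mathcal R_E$-linear combination of monomials in the other entries. If we freeze all knots except $x_i$ and $x_j$, each $A_l$ becomes separable. Since $k-1<\delta(\mathcal K)$, these separable functions vanish. The frozen values were arbitrary, so every $A_l$ vanishes on $B$, and the induction hypothesis applies. □

## 4 Algorithms

In this section $\mathcal K$ is semirational, and we assume that $Q(x_i,x_j)\ne0$ for all $i>j$. This excludes only a null set of knots.

### 4.1 Matrix–vector products

It suffices to compute $\sum_{j<i}\Sigma_{ij}y_j$ for every $i$. The sums over $j>i$ are handled in the same way, with the two arguments exchanged.

Write $P(s,t)=u(s)^Tv(t)$ and $Q(s,t)=u(s)^Tw(t)$, with vectors of length $r$. Divide the indices into $k=\lceil n/g\rceil$ consecutive groups of size at most $g=\lceil n^{1/(10r)}\rceil$. For a group $G$, define polynomials $A_G$ and $B_G$ in $z\in\mathbf R^r$ by

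$$B_G(z)=\prod_{j\in G}z^Tw(x_j),\qquad \frac{A_G(z)}{B_G(z)}=\sum_{j\in G}y_j\frac{z^Tv(x_j)}{z^Tw(x_j)}.$$

They are combinations of the same $L=(g+1)^r=O(n^{1/10})$ monomials.

**Algorithm 1** (strictly lower triangular product)

1. Compute the coefficients of every $A_G$ and $B_G$, adding one fraction at a time.
2. Form the $n\times L$ matrix of monomials in $u(x_1),\dots,u(x_n)$.
3. Multiply it by the $L\times2k$ matrix of coefficients. This gives all values $A_G(u(x_i))$ and $B_G(u(x_i))$.
4. For each $i$, sum $A_G(u(x_i))/B_G(u(x_i))$ over the groups before the group of $i$. Add the terms with $j<i$ in the group of $i$ directly.

Steps 1 and 2 cost $O(nL)$, and step 4 costs $O(n(k+g))$. For step 3 we use Coppersmith's theorem [7]: a $k\times k^{0.17}$ matrix and a $k^{0.17}\times k$ matrix can be multiplied in $O(k^{2+\eta})$ arithmetic operations, for every $\eta>0$. Since $L\le k^{0.17}$ for large $n$, step 3 consists of $O(g)$ such products and costs $O(n^{2+\eta}/g)$.

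The total cost is therefore $O(n^{2-\varepsilon})$ for every $\varepsilon<1/(10r)$. This proves the upper bound in theorem 2(ii), and it proves theorem 1(i) for the product.

### 4.2 Linear systems

With preprocessing, a fast product yields a fast solve. The construction is that of Eberly et al. [9], and we use the following result from their paper.

*Let $n=mb$, and let $M$ have nonzero leading principal minors of orders $b,2b,\dots,mb$. Let $V=[I_b\ \cdots\ I_b]^T\in\mathbf R^{n\times b}$, $\Lambda=\mathbf{diag}(\tau_1I_b,\dots,\tau_mI_b)$ and $A=\Lambda M\Lambda$. Then the determinant of*

$$Z=[V\ \ AV\ \cdots\ A^{m-1}V]$$

*is a nonzero polynomial in $\tau_1,\dots,\tau_m$.*

**Lemma 3.** *Suppose that $M$ is positive definite and that $My$ can be computed online in $c\ge n$ steps. Then for $2\le m\le n$, the online cost of $M^{-1}y$ is $O(mc+n^2m^{-1}\log m)$.*

*Proof.* Pad $M$ with an identity block so that $n=mb$. Choose nonzero real $\tau_k$ for which $Z$ is nonsingular. Then

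$$M^{-1}=\Lambda ZH^{-1}Z^T\Lambda,\qquad H=Z^TAZ=[V^TA^{k+l+1}V]_{k,l=0}^{m-1}.$$

A product with $Z$ or $Z^T$ takes $m-1$ products with $A$ and costs $O(mc)$.

Reversing the block rows of $H$ gives a block Toeplitz matrix $G$, so it remains to apply $G^{-1}$. Let $C_\pm$ be the block down-shift with $\pm I_b$ in its upper right corner, so that $C_\pm^m=\pm I$. The matrix $C_+G-GC_-$ vanishes outside its first block row and last block column. Hence $G^{-1}C_+-C_-G^{-1}=YW^T$ for some $Y,W\in\mathbf R^{n\times2b}$, and a telescoping sum gives

$$2G^{-1}=\sum_{k=0}^{m-1}C_-^kY\,W^TC_+^{m-1-k}.$$

The right-hand side is a product of two block Toeplitz matrices. After a permutation, each consists of $2b^2$ scalar Toeplitz matrices of order $m$. With $Y$ and $W$ precomputed, the FFT applies them in $O(b^2m\log m)$ operations. □

Taking $c=O(n^{2-\varepsilon})$ and $m=\lceil n^{\varepsilon/2}\rceil$ gives the cost $O(n^{2-\varepsilon/2}\log n)$ for $M^{-1}y$, and hence for $y^TM^{-1}y$. This completes the proof of theorem 1(i). The online steps use only arithmetic with stored constants.

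## 5 Lower bounds

### 5.1 Online cost

A *linear circuit* is a directed acyclic graph with $n$ designated inputs, $n$ designated outputs, and edge weights $\theta$. It computes the matrix $A(\theta)$ whose $(i,j)$ entry is the sum, over all paths from input $j$ to output $i$, of the product of the weights on the path.

**Lemma 4.** *An online algorithm with $c$ steps for a task in (1) yields a linear circuit with at most $8c$ edges that computes $\Sigma$ or $M^{-1}$.*

*Proof.* Fix a point $y$ in the open set where the algorithm is correct. For each step $z_k=g_k(z_a,z_b)$, draw edges from $a$ and $b$ to $k$, weighted by the partial derivatives of $g_k$. By the chain rule, the path sum from input $j$ to vertex $k$ is $\partial z_k/\partial y_j$. This proves the claim for the first two tasks, with at most $2c$ edges.

For the third task, applying the chain rule twice expresses the Hessian of the output as

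$$2M^{-1}=\sum_k\bar z_k\sum_{a,b}(\partial_a\partial_bg_k)\,\nabla z_a\nabla z_b^T.$$

Here $a$ and $b$ range over the arguments of step $k$, and $\bar z_k$ is the path sum from $k$ to the output. Take the graph above together with a reversed copy. For each term in the sum, join $b$ in the first graph to $a$ in the copy by an edge of weight $\frac12\bar z_k\partial_a\partial_bg_k$. The result computes $M^{-1}$ and has at most $2c+2c+4c$ edges. □

**Lemma 5.** *Fix a graph with $e$ edges, a set $E$ of $\ell\geq1$ matrix positions, and an integer $k\ge2$ with $(k\ell)^e<k^\ell$. There is a nonzero polynomial in the entries indexed by $E$, of degree less than $k$ in each, that vanishes on every matrix $A(\theta)$. There is also such a polynomial that vanishes on the inverse of every nonsingular $A(\theta)$.*

*Proof.* A path uses each edge at most once. As a function of a single weight $\theta_h$, the matrix therefore has the form $A_0+\theta_hab^T$. It follows that every minor of $A(\theta)$ is multilinear in $\theta$.

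In both cases the relevant entries thus have the form $f_{ij}/f_0$ with multilinear $f_{ij}$ and $f_0$, where $f_0=1$ or $f_0=\det A(\theta)$. We may assume that $f_0\not\equiv0$.

Multiply each of the $k^\ell$ monomials with exponents less than $k$ by $f_0^{(k-1)\ell}$. The results are polynomials of degree at most $(k-1)\ell$ in each of the $e$ weights. They lie in a space of dimension at most $(k\ell)^e$, so they are linearly dependent. □

*Proof of theorem 1(ii) and (iii).* Let $E$ consist of all $N$ positions below the diagonal, where $M$ and $\Sigma$ agree. Let $2\le k\le\delta(\mathcal K)$.

For each graph with $e<N\log k/\log(kN)$ edges, lemma 5 provides two polynomials $F$. By lemma 2, neither function $x\mapsto F(\Sigma)$ vanishes on a box, so their zero sets are null. There are only countably many graphs and values of $k$. Outside one null set, independent of $\lambda$, every linear circuit for $\Sigma$ or $M^{-1}$ therefore has

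$$e\ \ge\ \frac{N\log k}{\log(kN)} \tag{3}$$

edges. If $\mathcal K$ is not semirational, lemma 1 allows $k=2$. If $\delta(\mathcal K)=\infty$, we let $k\to\infty$ and obtain $e\ge N$. Lemma 4 completes the proof. □

*Remark.* If the model has an unpenalized component of fixed dimension $p$, as smoothing splines do, the map from $y$ to the kernel coefficients differs from $M^{-1}$ by a matrix of rank at most $p$. Its online cost differs by $O(pn)$, so the dichotomy is the same.

### 5.2 Total cost

The lower bound in theorem 2(ii) is proved in appendix A.

*Proof of theorem 2(iii).* Restrict the inputs to a box. Let $E$ be the set of pairs $i>j$ at which the kernel is never evaluated, and let $k$ be the number of square roots. All values lie in a field $\mathcal F_1$ obtained from the fraction field $\mathcal F_0$ of $\mathcal R_E[y]$ by adjoining $k$ square roots in succession.

The field $\mathcal F_1$ is closed under each $\partial/\partial y_i$, because $\partial\sqrt f=(\partial f/2f)\sqrt f$. Differentiating the outputs once or twice shows that it contains the entries of $\Sigma$ or of $M^{-1}$. In either case it contains those of $\Sigma$.

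By lemma 2, the $2^{|E|}$ multilinear monomials in the unevaluated entries are linearly independent over $\mathcal R_E$. They do not depend on $y$, so they remain independent over $\mathcal F_0$. Hence $2^{|E|}\le[\mathcal F_1:\mathcal F_0]\le2^k$. The algorithm thus takes at least $|E|$ square roots, in addition to at least $N-|E|$ kernel evaluations. □

*Proof of theorem 2(iv).* Consider an algorithm for $\det M$ with $c$ steps. Let $H$ be a variable symmetric matrix with zero diagonal, and replace every kernel evaluation $\Sigma_{ij}$ by $\Sigma_{ij}+H_{ij}$. All values are analytic in $(x,H)$ near some point $(x^0,0)$.

We first show that the modified algorithm returns $\det(M+H)$. Consider the listed functions at all knots, the $N$ entries $\Sigma_{ij}+H_{ij}$, and the computed values. Let $\mathfrak p$ be the ideal of polynomial relations among these functions, and let $\mathfrak p_0\supseteq\mathfrak p$ be the ideal of relations that hold when $H=0$. Both ideals are prime.

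Let $\tau$ be the transcendence degree of the listed functions at the knots. Every other operation is algebraic, so $\mathfrak p$ has dimension at most $\tau+N$. By lemma 2, $\mathfrak p_0$ has dimension at least $\tau+N$. Hence $\mathfrak p=\mathfrak p_0$, and the identity between the output and the determinant persists.

Next, fix $x$ near $x^0$ and expand every value in powers of $H$. Let $\ell_a$ be the linear part of the value $z_a$. Let $J$ be the span of the products $\ell_a^2$, $\ell_a\ell_b$ and $\ell_b^2$, taken over all steps with arguments $a$ and $b$. By induction on the steps, the quadratic part of every value lies in $J$, and its cubic part lies in the ideal generated by $J$. The cubic part of $\det(M+H)$ is therefore a sum of at most $3c$ products of three linear forms.

Let $\mathcal C$ be the Zariski closure of the set of such sums over $\mathbf C$. The symmetric matrices $A$ for which the cubic part of $\det(A+H)$ lies in $\mathcal C$ form a Zariski closed set. This set contains $M$ for all $x$ near $x^0$. By lemma 2, a polynomial that vanishes on these matrices still vanishes when their off-diagonal entries are changed arbitrarily. The set therefore contains a positive diagonal matrix $A=\mathbf{diag}(a)$, for which the cubic part is

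$$2\det A\sum_{i<j<l}\frac{H_{ij}H_{jl}H_{li}}{a_ia_ja_l}.$$

Choose three disjoint index sets of size $m=\lfloor n/3\rfloor$, and keep only the variables that join two different sets. After rescaling, the cubic becomes $\mathbf{tr}(XYZ)$, the tensor of $m\times m$ matrix multiplication. The trilinear part of a product of three linear forms has tensor rank at most six. Matrix multiplication of order $m$ thus has border rank at most $18c$. By Bini's theorem, this border rank is at least $m^\omega$ [5, ch. 15]. □

## 6 Applications

### 6.1 Radial kernels

In two or more dimensions, the degree of a radial kernel can be read off from its profile.

**Theorem 3.** *Let $d\ge2$, and let $\mathcal K(s,t)=\varphi(\|s-t\|_2^2)$ be analytic on $\Delta$. Then $\delta(\mathcal K)$ is the algebraic degree of $\varphi$ over the field of rational functions. In particular, $\mathcal K$ is semirational if and only if $\varphi$ is rational, and $\delta(\mathcal K)=\infty$ if and only if $\varphi$ is transcendental.*

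*Proof.* Polynomials in $\|s-t\|_2^2$ are separable, so $\delta(\mathcal K)$ is at most the degree of $\varphi$.

Conversely, suppose that (2) holds, and choose $(s_0,t_0)$ where some coefficient is nonzero. Put $z_0=\|s_0-t_0\|_2^2$ and fix a unit vector $v$. The germs $\sigma\mapsto c_l(s_0+\sigma v,t)$ lie in a finite-dimensional space that does not depend on $t$. This space has a basis $g_j(\sigma)=\sigma^{e_j}(1+O(\sigma))$ with distinct exponents $e_j$.

Let $t$ move near $t_0$ on the sphere $\|s_0-t\|_2^2=z_0$. Since $d\ge2$, the number $a=2v^T(s_0-t)$ takes infinitely many nonzero values. For each of them, (2) shows that the germs $g_j(\sigma)\varphi(z_0+a\sigma+\sigma^2)^l$, with $0\le l\le k$, are linearly dependent. Put $b=1/a$ and $\sigma=b\zeta$. Then the germs

$$b^{-e_j}g_j(b\zeta)\,\varphi(z_0+\zeta+b^2\zeta^2)^l$$

are linearly dependent for infinitely many $b$.

Their Taylor coefficients in $\zeta$ are polynomials in $b$. All maximal minors of the coefficient matrix therefore vanish identically, and the dependence persists at $b=0$. There the germs are $\zeta^{e_j}\varphi(z_0+\zeta)^l$, so $\varphi$ is algebraic of degree at most $k$. □

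A nonzero algebraic function cannot decay faster than every power. Hence the Gaussian kernel and all Matérn kernels have infinite degree when $d\ge2$. Table 1 lists some consequences.

| Kernel, with $r=\lVert s-t\rVert_2$ | Degree | Online cost of (1) | Total cost of $\det M$ |
|---|---|---|---|
| $(1+r^2)^{-a}$, $a$ a positive integer | $1$ | $O(n^{2-\varepsilon})$ | not determined |
| $(1+r^2)^{-1/2}$ | $2$ | $\Omega(n^2/\log n)$ | not determined |
| Gaussian; Matérn of any order | $\infty$ | $\Theta(n^2)$ | $n^{\omega+o(1)}$ |

Table 1: Exact complexity for $d\ge2$ and generic knots.

The online lower bounds for $\Sigma y$ use neither the diagonal nor definiteness. They also give $\Omega(n^2/\log n)$ for the Coulomb kernel $1/r$ and $\Omega(n^2)$ for the thin plate kernel $r^2\log r$, again for $d\ge2$.

### 6.2 Spline and Matérn kernels on an interval

The spline kernel makes sense for every real order $p>1/2$:

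$$\kappa_p(s,t)=\frac1{\Gamma(p)^2}\int_0^{\min(s,t)}(s-u)^{p-1}(t-u)^{p-1}\,du,\qquad s,t>0.$$

It is admissible, and it is semiseparable when $p$ is an integer [2]. The Matérn kernel $|s-t|^\nu K_\nu(|s-t|)$, with $\nu>0$, is semiseparable when $\nu-1/2$ is an integer [14, 19]. These turn out to be the only orders with fast exact algorithms.

**Theorem 4.** *For $d=1$, the following kernels have infinite degree: $\kappa_p$ when $p$ is not an integer, the Matérn kernel when $\nu-1/2$ is not an integer, and the Gaussian kernel.*

The proof is given in appendix B. For these kernels, the tasks in (1) have online cost $\Theta(n^2)$ at almost all knots, and $\det M$ has total cost $n^{\omega+o(1)}$. The degree is unchanged by an analytic change of variable, so the result for $\kappa_p$ also holds for the stable spline kernel $\kappa_p(e^{-\rho s},e^{-\rho t})$.

### 6.3 Piecewise analytic kernels

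Compactly supported kernels and tensor-product splines are analytic only on pieces of $\Delta$. Suppose that $\mathcal K$ is positive semidefinite and that finitely many semialgebraic sets partition $\Delta\cap D^2$ into pieces $C_h$. Suppose also that $\mathcal K=\mathcal K_h$ on $C_h$, where $\mathcal K_h$ is analytic on $\Delta$. We ignore pieces with empty interior, since they are null sets.

**Corollary 1.** *If every $\mathcal K_h$ is semirational, the conclusion of theorem 1(i) holds. Otherwise, for each $n\ge2$ there is a nonempty open set of knots on which each task in (1) has online cost $\Omega(n^2/\log n)$ almost everywhere.*

*Proof.* Suppose that some $\mathcal K_h$ is not semirational. Choose a box $S\times T\subseteq C_h$, and place half of the knots in $T$ and half in $S$. The proof of (3) applies to $\mathcal K_h$, with $E$ the set of pairs that join the two halves.

For the upper bound, consider the index sets $\{j:(x_i,x_j)\in C_h\}$ and $\{j:(x_j,x_i)\in C_h\}$, for all $i$ and $h$. They are cut out by semialgebraic conditions of bounded complexity, so they form a set system of bounded VC-dimension. By a theorem of Chazelle and Welzl [6], the indices can be ordered so that each set is a union of $O(n^{1-\eta})$ intervals, for a fixed $\eta>0$.

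Form the groups of algorithm 1 in this order, with $g=\lceil n^\gamma\rceil$ for a sufficiently small $\gamma\in(0,\eta)$. Run steps 1–3 for every $\mathcal K_h$ and both orders of its arguments. In each row, all but $O(n^{1-\eta})$ groups lie within a single piece, and the others can be summed directly. This adds $O(n^{2-\eta+\gamma})$ operations. Lemma 3 handles the other two tasks. □

For example, tensor-product spline kernels of integer order fall in the first case. By theorem 3, the Wendland kernel $(1-r)_+^4(4r+1)$ in dimension two or three falls in the second.

## 7 Conclusions

For admissible kernels and generic knots, exact products and solves have online cost $O(n^{2-\varepsilon})$ precisely when the kernel is a quotient of semiseparable functions. In every other case the cost is within a logarithmic factor of quadratic. In the total cost model, the semiseparable kernels are the only admissible kernels with linear-time algorithms for these tasks.

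Three questions remain open. We do not know whether the logarithm in theorem 1(ii) can be removed when $2\le\delta(\mathcal K)<\infty$. We have not determined the best exponent for a given semirational kernel. Finally, our subquadratic solver relies on preprocessing, and the total cost of solves and determinants for general semirational kernels is unknown.

## A Proof of the lower bound in theorem 2(ii)

We use two standard facts about the degree of a complex affine variety, defined as the sum of the degrees of its irreducible components [5, ch. 8]. The degree of an intersection is at most the product of the degrees. Taking the closure of the image under an affine map does not increase the degree.

Let $u\colon D\to\mathbf R^r$ collect the listed functions and all factors of $P$ and $Q$. Then $P(s,t)=\pi(u(s),u(t))$ and $Q(s,t)=q(u(s),u(t))$ for bilinear forms $\pi$ and $q$. Let $U\subseteq\mathbf C^r$ be the Zariski closure of $u(D)$. By analyticity, $U$ is irreducible and is also the closure of the image of any nonempty open subset of $D$. Put $e=\dim U\ge1$ and $m=\lfloor n/2\rfloor$, and let $I$ be the set of the last $m$ indices.

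Let $\Gamma$ be the Zariski closure of the set of points

$$\big(u(x_1),\dots,u(x_n),\ \alpha,\ (\Sigma\alpha)_I\big),\qquad x\in X_n,\ \alpha\in\mathbf R^n.$$

We write its coordinates as $(\xi_1,\dots,\xi_n,\alpha,w)$. Let $O$ be the open subset of $U^n\times\mathbf C^n$ on which $q(\xi_i,\xi_l)\ne0$ for all $i\in I$ and $l<i$. Over $O$, the variety $\Gamma$ is the graph of a regular map.

**An upper bound on $\deg\Gamma$.** Suppose that a task in (1) is solved in $c$ steps. Replace each off-diagonal kernel evaluation by $O(1)$ arithmetic operations on the vectors $u(x_i)$. For the third task, the Baur–Strassen theorem [4] computes the gradient $2M^{-1}y$ at a constant multiple of the cost; its proof by the chain rule also covers square roots.

Put $\alpha=y$ for the first task. For the other two, put $\alpha=M^{-1}y$, so that $\Sigma\alpha=y-n\lambda\alpha$. In every case we have a program with $c'=O(c+n)$ steps whose values include $\alpha$ and $\Sigma\alpha$, and $(x,\alpha)$ ranges over an open set.

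The inputs of this program have closure $U^n\times\mathbf C^n$, of degree at most $(\deg U)^n$. Each step adds a coordinate that satisfies a nontrivial equation of degree at most two, such as $z=ab$, $zb=a$ or $z^2=a$. The new closure is an irreducible component of the intersection of this hypersurface with the cylinder over the old closure. The degree therefore at most doubles. Projecting onto the coordinates of $\Gamma$ gives

$$\deg\Gamma\le2^{c'}(\deg U)^n. \tag{4}$$

**A function with many poles.** For $t\in D$ with $Q(\cdot,t)\not\equiv0$, define the rational function $R_t=\pi(\cdot,u(t))/q(\cdot,u(t))$ on $U$. These functions span an infinite-dimensional space. Otherwise all kernel minors of some order would vanish on a box, and $\mathcal K$ would be semiseparable by lemma 1(b).

Let $\bar U$ be the normalization of the projective closure of $U$. The numerators and denominators of the $R_t$ lie in a finite-dimensional space, so the pole orders of the $R_t$ along any given prime divisor are bounded. Rational functions on $\bar U$ with poles of bounded order along finitely many prime divisors, and no other poles, form a finite-dimensional space. Hence infinitely many prime divisors occur as poles of the $R_t$.

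Choose $m$ distinct such divisors $Z_1,\dots,Z_m$, none of them at infinity. Choose $t_j$ so that $R_{t_j}$ has a pole along $Z_j$. For generic coefficients $\gamma_j$, the function $g=\sum_{j=1}^m\gamma_jR_{t_j}$ has a pole along every $Z_j$.

A generic linear map $\ell\colon\mathbf C^r\to\mathbf C^{e-1}$ is dominant on the image of each $Z_j$. The $Z_j$ therefore define $m$ distinct places of the one-variable function field $\mathbf C(U)/\mathbf C(\ell)$, and each is a pole of $g$. The degree $[\mathbf C(U):\mathbf C(\ell,g)]$ equals the degree of the pole divisor of $g$. Thus the generic fiber of the rational map $(\ell,g)$ from $U$ to $\mathbf C^e$ is finite and has at least $m$ points.

**A lower bound on $\deg\Gamma$.** If $n$ is odd, put $t_{m+1}=t_1$ and $\gamma_{m+1}=0$. Intersect $\Gamma$ with the affine subspace

$$\xi_j=u(t_j),\ \ \alpha_j=\gamma_j\quad(j\notin I),\qquad \alpha_i=0,\ \ \ell(\xi_i)=a_i,\ \ w_i=b_i\quad(i\in I),$$

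where the $a_i$ and $b_i$ are generic. Over $O$, the intersection is described by $(\ell,g)(\xi_i)=(a_i,b_i)$ for $i\in I$. A generic fiber of this product map on $U^m$ avoids any given proper subvariety, so it lies over $O$. The intersection therefore has at least $m^m$ isolated points, and $\deg\Gamma\ge m^m$.

Together with (4), this gives $c'\ge m\log_2m-O(n)$, and hence $c=\Omega(n\log n)$. □

## B Proof of theorem 4

Suppose that a kernel $\varphi(s-t)$ has finite degree. On a box where (2) holds, the $m^2$ functions $\varphi(s_i-t_j)$ are algebraic over a field generated by $O(m)$ functions. For large $m$ they therefore satisfy a relation

$$F\big((\varphi(s_i-t_j))_{i,j}\big)=0,\qquad F\ne0, \tag{5}$$

where $F$ is a polynomial with constant coefficients. Fix points in the box with distinct differences, and translate all $s_i$ by $z$. This gives

$$F\big(\varphi(z+a_1),\dots,\varphi(z+a_{m^2})\big)=0 \tag{6}$$

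near $z=0$, with distinct positive $a_l$. We rule out such relations for each kernel.

**The Gaussian kernel.** Distinct monomials in the functions $e^{-(s_i-t_j)^2}$ are exponentials of distinct quadratic forms. They are linearly independent, which contradicts (5).

**The spline kernel.** For $s>t$, the substitution $w=(t-u)/(s-u)$ gives

$$\Gamma(p)^2\kappa_p(s,t)=(s-t)^{2p-1}\int_0^{t/s}w^{p-1}(1-w)^{-2p}\,dw=(st)^{p-1/2}\varphi(\log s-\log t),$$

where

$$\varphi(z)=\psi(z)\int_0^{e^{-z}}w^{p-1}(1-w)^{-2p}\,dw,\qquad\psi(z)=(2\sinh(z/2))^{2p-1}.$$

The factor $(st)^{p-1/2}$ and the change of variable do not affect the degree, so it suffices to treat $\varphi$. This function continues along every path in $\mathbf C\setminus2\pi i\mathbf Z$. We claim that it has infinitely many branches when $p$ is not an integer.

If $2p$ is an odd integer, then $\psi$ is entire, and the integrand has residue $\pm\binom{p-1}{2p-1}\ne0$ at $w=1$. Each turn around $z=0$ adds the same nonzero multiple of $\psi$ to $\varphi$.

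If $2p$ is not an integer, put

$$\beta_0=\frac{\Gamma(p)\Gamma(1-2p)}{\Gamma(1-p)}\ne0,\qquad \beta_1=e^{-2\pi ip}\beta_0\ne\beta_0,\qquad \mu=e^{4\pi ip}\ne1.$$

The expansion of the incomplete beta function at $w=1$ shows that $\varphi-\beta_0\psi$ is holomorphic at $0$. In the right half-plane, the integral is multiplied by $e^{-2\pi ip}$ when $z$ increases by $2\pi i$. Hence $\varphi-\beta_1\psi$ is holomorphic at $2\pi i$. Loops around these two points act on the branches $\varphi+c\psi$ by the maps $c\mapsto\mu c+(\mu-1)\beta_k$, for $k=0,1$. One loop followed by the inverse of the other is a nonzero translation of $c$. This proves the claim.

The singular sets $-a_l+2\pi i\mathbf Z$ of the arguments in (6) are disjoint. A loop that goes out to one singular point, circles it and returns along the same path changes only the corresponding argument. Such loops generate all branches of that argument. Thus (6) holds for every choice of branches, and $F$ vanishes on a product of infinite subsets of the integral domain of holomorphic germs. Hence $F=0$, a contradiction.

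**The Matérn kernel.** The function $\varphi(z)=z^\nu K_\nu(z)$ solves

$$z\varphi''+(1-2\nu)\varphi'-z\varphi=0. \tag{7}$$

If $\nu-1/2$ is not an integer, the differential Galois group of Bessel's equation over $\mathbf C(z)$ is $\mathrm{SL}_2(\mathbf C)$ [15]. Rotating the variable and multiplying the solutions by $z^\nu$ do not change the image of the group in $\mathrm{PGL}_2$. Taking commutators shows that the group of (7) contains $\mathrm{SL}_2$.

Equation (7) has a nonzero solution that is holomorphic at $0$, whereas $\varphi$ is not single-valued there. The local monodromy at $0$ is therefore not a scalar matrix.

We finish with an argument of the kind used by Kolchin [15]. Let $G$ be the Galois group of the direct sum of the equations (7) shifted by the numbers $a_l$. It maps onto the group of each summand. Let $G_l$ be the normal subgroup of $G$ that acts trivially on all summands except the $l$th.

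The monodromy around $-a_l$ is a nonscalar element of $G_l$. Its commutators with $\mathrm{SL}_2$ lie in $G_l\cap\mathrm{SL}_2$ and are not all central. A noncentral normal subgroup of $\mathrm{SL}_2(\mathbf C)$ is the whole group, so $G_l\supseteq\mathrm{SL}_2$ for every $l$.

Consequently, for any nonzero constants $b_l$, some element of $G$ multiplies each $\varphi(z+a_l)$ by $b_l$. Applying these automorphisms to (6) gives $F=0$, a contradiction. □
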